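# Subsidies and Envy in Notification Auctions: An Exact Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

In the notification market of Kroer, Sinha, Zhang, Cheng and Zhou, notification types spend faux currency on opportunities to reach users, and the platform subsidizes the bids it likes. The design descends from competitive equilibrium from equal incomes, which is envy-free. With subsidies it no longer is. We ask how much envy between the types is unavoidable if the allocation must be Pareto optimal and the platform must receive a given share of its best possible utility.

We determine this trade-off exactly, for all budgets and user capacities. With $n$ types of equal priority and envy factor $\alpha$, the platform can be guaranteed the share $(\alpha-1/\alpha)/(n-1+\alpha)$ and no more. If the platform counts as one more equal buyer, the best envy factor tends to the golden ratio, whereas no rule that looks only at utilities beats $2$. The optimum is reached by a second-price system that charges each type for part of the subsidies it attracts. For users of capacity one, it is also reached in polynomial time by first-price auctions with a single budget lowered.

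Further, in ordinary additive fair division with an interested allocator, we show that envy-freeness and Pareto optimality together cannot guarantee the allocator any positive share. Envy-freeness alone permits the share $1/n$.

## 1 Introduction

A mobile app can send each user only a few notifications, and many product teams compete for them. Kroer et al. (2023) resolve this competition with a market. Every notification type has a budget of faux currency. The platform has a budget too, but no notifications of its own, so it adds its bids to those of the types. They show that first-price auctions give a Pareto optimal allocation that is proportional for the types and for the platform.

A main reason to divide resources through a market is that nobody envies anybody else. Subsidies remove this guarantee. A type that the platform favors occupies more opportunities than its budget could buy, and the other types envy it. One might respond by cutting that type's budget. However, the subsidized notifications may be worth little to the team that sends them, and then that team envies the others. Thus, it is not clear how much of the envy a better design could remove.

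In this work, we answer this question. We consider three guarantees: the envy factor $\alpha$, the share $b$ of the platform, and the share $\eta$ that the types receive in proportion to their priorities. Theorem 1 characterizes the triples that are always compatible with Pareto optimality. The answer depends on the priorities only through the smallest one.

We then study how to reach the optimum. For users of capacity one, the existing first-price system is optimal if every type must keep its full proportional share. It is not optimal otherwise. With equal priorities and $b=1/(n+1)$, its worst-case envy factor is $2$, while the optimal factor is below $1.619$ for every $n$. No other welfare objective closes this gap, because an optimal rule has to know who receives the subsidies.

### 1.1 Related Work

The model, its convex program, and the equilibria nFPPE and nSPPE are due to Kroer et al. (2023), who prove proportionality guarantees but no bound on envy. They build on Eisenberg and Gale (1959), Varian (1974), and the pacing equilibria of Conitzer et al. (2022a,b).

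The closest work is on fair division with an interested third party. Bu et al. (2023) study the complexity of maximizing an allocator's utility over fair allocations. Flammini et al. (2024) call this utility *social impact*. For indivisible goods, they obtain a $1/n$ share of its optimum under envy-freeness up to two goods, which is essentially tight. Their guarantees do not include Pareto optimality, and we show that they cannot (Corollary 16). To our knowledge, the trade-off under Pareto optimality has not been studied.

Several of our tools are standard. Splitting a price among the parties that benefit is Lindahl's idea (see Foley, 1970), and taking a fixed point over welfare weights follows Negishi (1960). Without a platform, maximum Nash welfare is 2-envy-free for concave utilities (Garg et al., 2025; see also Tröbst and Vazirani, 2024). The additive loss of $1$ in our first-price bound has the same cause.

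### 1.2 Overview of the Changes

We keep the allocation rule of the existing system: each user receives the notifications with the highest combined bids. Only the accounting changes.

**Budget cut.** In the first-price system, we lower the budget of one heavily subsidized type and spread the difference over the others.

**Split price.** In the second-price system, the type and the platform share the price in proportion to their bids.

**Clawback.** In the second-price system, a fixed fraction of every subsidy also counts against the budget of the type that receives it. The platform's guarantee is largest at the fraction $1/(1+\alpha)$.

## 2 Model and Notations

There are $n\ge2$ notification types, $m$ users with integer capacities $s_j\ge1$, and a finite set $\mathcal T$ of notifications. Notification $t$ has type $i(t)$ and user $j(t)$. It is worth $v^t\ge0$ to its type and $w^t\ge0$ to the platform. Let $\mathcal T_i$ and $\mathcal T^j$ be the notifications of type $i$ and of user $j$. The set of allocations is
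$$X=\Big\{x\in[0,1]^{\mathcal T}:\ \sum_{t\in\mathcal T^j}x^t\le s_j\ \ \forall j\Big\}.$$
The *buyers* are the types $1,\dots,n$ and the platform, which has index $0$. Their utilities are $u_i(x)=\sum_{t\in\mathcal T_i}v^tx^t$ and $u_0(x)=\sum_tw^tx^t$. We assume that none of these is identically zero. Pareto optimality always refers to all $n+1$ buyers.

The types have priorities $B_i>0$ with $\sum_{i=1}^n B_i=1$, and we write $f=\min_iB_i\le\frac12$.

For a supply vector $z\in\mathbb R^m_+$, the best use that buyer $i$ can make of $z$ is
$$V_i(z)=\max\Big\{u_i(y):\ y\in[0,1]^{\mathcal T},\ \sum_{t\in\mathcal T^j}y^t\le z_j\ \ \forall j\Big\}.$$
This function is continuous, concave and nondecreasing. Let $\mathrm{OPT}_i=V_i(s)$. Let $z_k(x)$ be the supply that type $k$ occupies, with entries $\sum_{t\in\mathcal T_k\cap\mathcal T^j}x^t$.

For $\alpha\ge1$ and $b,\eta\in[0,1]$, we call $x$ *$(\alpha,b,\eta)$-fair* if:

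1. ($\alpha$-envy-free) $\alpha\,u_i(x)\ge V_i\big(\tfrac{B_i}{B_k}z_k(x)\big)$ for all types $i\ne k$.
2. (platform share) $u_0(x)\ge V_0(b\,s)$.
3. (type shares) $u_i(x)\ge V_i(\eta B_i\,s)$ for every type $i$.

By concavity, conditions 2 and 3 imply the *weak shares* $u_0(x)\ge b\,\mathrm{OPT}_0$ and $u_i(x)\ge\eta B_i\mathrm{OPT}_i$. The two versions coincide when all capacities are one.

A triple $(\alpha,b,\eta)$ is *attainable* if every market with priorities $B$ has a Pareto optimal $(\alpha,b,\eta)$-fair allocation. Our main result is the following. All proofs are in Appendix A.

**Theorem 1.** *Let $D=1+f(\alpha-1)$. The triple $(\alpha,b,\eta)$ is attainable if and only if*
$$\text{(a)}\ \ b+\eta\le1,\qquad\text{(b)}\ \ b+f\eta\le\frac{\alpha f}{D},\qquad\text{(c)}\ \ b\le\frac{f(\alpha-1/\alpha)}{D}.\tag{1}$$

**Corollary 2.**

1. *The largest platform share attainable with envy factor $\alpha$ is $f(\alpha-1/\alpha)/D$. It is attainable together with $\eta=1/(\alpha D)$.*
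2. *Full proportionality, meaning $\eta=1-b>0$, is attainable if and only if $\alpha\ge1+\frac{b}{(1-b)f}$.*
3. *With equal priorities and $b=1/(n+1)$, the smallest attainable envy factor is*
$$\alpha_n=\frac{n-1+\sqrt{5n^2+2n+1}}{2n}.$$
*It is below $\frac{1+\sqrt5}{2}$ and tends to this value as $n\to\infty$.*

For example, the four budgets reported by Kroer et al. give $f\approx0.009$. With those priorities, promising the platform a tenth of its optimum forces an envy factor above $12$ in the worst case.

**Bids and prices.** Given pacing multipliers $\beta\in\mathbb R^{n+1}_+$, the platform bids $a_0^t=\beta_0w^t$ on notification $t$. Type $i$ bids $a_i^t=\beta_iv^t$ on its own notifications and zero on the others. The combined bid is $a^t=a^t_{i(t)}+a_0^t$. Let $X(\beta)$ be the face of $X$ on which $a\cdot x=\sum_{i=0}^n\beta_iu_i(x)$ is largest. If all multipliers are positive, every point of $X(\beta)$ is Pareto optimal.

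A price vector $p$ is *clearing* if each $p_j$ lies between the $(s_j+1)$-th and the $s_j$-th highest combined bid for user $j$, where missing bids count as zero. The lower end is the *second price*. We write $p^t=p_{j(t)}$.

**Lemma 3.** *Let $x\in X(\beta)$ and let $p$ be clearing. Then $x^t>0$ implies $a^t\ge p^t$, and $p\cdot s=\sum_tp^tx^t$. Moreover, for every buyer $i$, every $z\ge0$ and every $y\in X$,*
$$\beta_iV_i(z)\le p\cdot z+\sum_tx^t\,[a_i^t-p^t]^+,\tag{2}$$
$$\sum_ty^t\,[p^t-a^t]^+\le a\cdot x-a\cdot y.\tag{3}$$

**Balanced payments.** Let $\mu_i$ be the amount that type $i$ pays, and let $\sigma_i\ge0$ be the amount that the platform pays toward notifications of type $i$. We call $(\mu,\sigma)$ *balanced* if $\sum_{i=1}^n\mu_i=1-b$, $\sum_{i=1}^n\sigma_i=b$, and for all types $i\ne k$,
$$\frac{\mu_i}{B_i}\ge\eta,\qquad\frac{\mu_k+\sigma_k}{B_k}\le\alpha\,\frac{\mu_i}{B_i}.\tag{4}$$
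Both auction formats will produce balanced payments. The difficulty is that $\sigma$ is determined in equilibrium, and it moves when the budgets move.

## 3 First-Price (FP) Auction

In this section we assume (1) and $b>0$. Give the types positive budgets $\mu_i$ that sum to $1-b$, and give the platform $\mu_0=b$. A notifications first-price pacing equilibrium (nFPPE) is a maximizer $x\in X$ of
$$\Phi_\mu(x)=\sum_{i=0}^n\mu_i\log u_i(x).$$
With $\beta_i=\mu_i/u_i(x)$, first-order optimality gives $x\in X(\beta)$, and $a\cdot x=1$. Every buyer pays its bids. Thus type $k$ pays $\mu_k$ and attracts the subsidy
$$\sigma_k(x)=\frac{b}{u_0(x)}\sum_{t\in\mathcal T_k}w^tx^t .$$

**Proposition 4.** *An nFPPE with balanced payments is Pareto optimal, gives the weak shares, and is $(\alpha+1)$-envy-free. If all capacities are one, it is $(\alpha,b,\eta)$-fair.*

The existing system uses the budgets $\mu_i=(1-b)B_i$. Its payments are always balanced for $\eta=1-b$ and $\alpha=1+\frac b{(1-b)f}$. For unit capacities it therefore meets the bound in Corollary 2(2).

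**Lowering one budget.** To reach the other triples, fix a type $k$ and let $D_k=1+B_k(\alpha-1)$. For a level $e\in[1-b,\,1/D_k]$, define the budgets
$$\mu_i(e)=eB_i\quad(i\ne k),\qquad\mu_k(e)=1-b-e(1-B_k).$$
The level $e=1-b$ gives the original budgets. The total paid for the bundle of $k$ exceeds what (4) allows by
$$g_k(e,\sigma)=\mu_k(e)+\sigma_k-\alpha B_ke=1-eD_k-(b-\sigma_k).$$
The next lemma says that removing this one excess creates no other violation, wherever the remaining subsidies go.

**Lemma 5.** *Let $\sigma\ge0$ sum to $b$.*

1. *If $((1-b)B,\sigma)$ is not balanced, then $g_k(1-b,\sigma)>0$ for some $k$, and $1-b<1/D_k$ for this $k$.*
2. *We have $g_k(1/D_k,\sigma)\le0$.*
3. *For $e\in[1-b,1/D_k]$, every type has $\mu_i(e)/B_i\ge\max\{\eta,\alpha^{-2}\}$, and $(\mu(e),\sigma)$ violates no inequality of (4) by more than $|g_k(e,\sigma)|/f$.*

**Theorem 6.** *Every market has an nFPPE with balanced payments, either for the original budgets or for the budgets $\mu(e)$ of some type $k$ and level $e$.*

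## 4 Second-Price (SP) Auctions

We use second prices to remove the additive loss for larger capacities. In the notifications second-price pacing equilibrium (nSPPE) of Kroer et al., we have $x\in X(\beta)$, where we allow ties to be broken fractionally. The platform pays its full bid, the type pays the rest of the second price, and all budgets are spent. The type's part can be negative, and this costs the platform some of its share.

**Proposition 7.** *In an nSPPE with budgets $(1-b)B_i$ and $b\in(0,1)$, the platform receives at least $\frac b{1+b}\mathrm{OPT}_0$. This bound is tight.*

We therefore change the payments. It will be enough to consider triples with
$$\alpha>1,\qquad\frac1{\alpha D}\le\eta\le\frac1D,\qquad b=f\Big(\frac\alpha D-\eta\Big).\tag{5}$$
For such a triple, the *clawback rate* is
$$\kappa=\frac{1-\eta D}{\alpha-\eta D}\in\Big[0,\frac1{1+\alpha}\Big].$$

Let $p$ be the second prices and let $\varepsilon\in(0,1)$. When $t$ is sent, its type and the platform each pay the fraction
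$$d^t=\varepsilon+(1-\varepsilon)\min\{1,\,p^t/a^t\}$$
of their bids, with $d^t=1$ if $a^t=0$. The term $\varepsilon$ lets a buyer spend its budget even when it has no competition, and we will send it to zero. The payments are
$$\mu_i=\sum_tx^td^ta_i^t\quad(0\le i\le n),\qquad\sigma_i=\sum_{t\in\mathcal T_i}x^td^ta_0^t\quad(1\le i\le n).$$
A *clawback equilibrium* is a pair $(x,\beta)$ with positive multipliers such that:

1. (highest bids win) $x\in X(\beta)$.
2. (platform budget cleared) $\mu_0=b$.
3. (type budgets cleared) $\mu_i+\kappa\sigma_i=B_i/D$ for every type $i$.

**Lemma 8.** *The payments of a clawback equilibrium are balanced.*

**Proposition 9.** *A clawback equilibrium exists in every market and for every $\varepsilon\in(0,1)$.*

**Fairness guarantees.** Under the split price, the platform has the same demand guarantee as the types.

**Proposition 10.** *In a clawback equilibrium, every buyer $i\in\{0,\dots,n\}$ and every $z\ge0$ satisfy*
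$$V_i(z)\le\max\Big\{\frac1{1-\varepsilon},\ \frac{p\cdot z}{\mu_i}\Big\}\,u_i(x).$$

**Theorem 11.** *Under (5), every limit point of clawback equilibrium allocations as $\varepsilon\to0$ is Pareto optimal and $(\alpha,b,\eta)$-fair. Consequently, every triple satisfying (1) is attainable.*

## 5 Algorithm for the FP Auction

Theorem 6 leaves one parameter to search over. The convex program can only be solved approximately, so we finish with a linear program that makes all guarantees exact. Let $L$ be the input length, including $B,\alpha,b,\eta$. Let $\delta=2^{-L^C}$ for a sufficiently large constant $C$.

**Algorithm 1**

1. Maximize $\Phi_\mu$ to accuracy $\delta$ for the original budgets. If the solution $x$ has balanced payments, go to step 4. Otherwise choose $k$ with $g_k(1-b,\sigma(x))>0$.
2. Bisect $[1-b,1/D_k]$, solving to accuracy $\delta$ at each level. Keep $g_k>0$ at the left end and $g_k\le0$ at the right end. Stop with levels satisfying $e^+-e^-\le\delta$ and solutions $x^-,x^+$.
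3. Set $\mu=\mu(e^-)$. If $g_k(e^-,\sigma(x^+))\ge0$, set $x=x^+$. Otherwise choose $x\in[x^-,x^+]$ with $g_k(e^-,\sigma(x))=0$.
4. Write $x$ as a convex combination of at most $|\mathcal T|+1$ vertices of $X$. Let $Q$ be the convex hull of those with coefficient at least $\sqrt\delta$.
5. Output a point of $Q$ that satisfies the weak shares and the envy constraints, linearized at $x$ as in Appendix A.4.

**Theorem 12.** *For rational inputs satisfying (1) and $b>0$, Algorithm 1 runs in polynomial time. Its output is exactly Pareto optimal, gives the weak shares, and is $(\alpha+1)$-envy-free. If all capacities are one, the output is $(\alpha,b,\eta)$-fair.*

## 6 Worst-Case Markets

### 6.1 One User

Let $\mathcal M_k$ be the following market with one user of capacity one. Every type has $\lceil1/f\rceil$ *regular* notifications with $(v,w)=(1,0)$. Type $k$ also has one *sponsored* notification with $(v,w)=(0,1)$.

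**Proposition 13.** *If $B_k=f$ and $\mathcal M_k$ has an $(\alpha,b,\eta)$-fair allocation, then (1) holds.*

Call a rule *welfarist* if the utility vector it selects depends only on the set of achievable utility vectors. Maximizing $\Phi_\mu$ with fixed budgets is such a rule.

**Proposition 14.** *Let the priorities be equal. If a welfarist rule is always $\alpha$-envy-free and always gives the platform the share $b<1$, then $\alpha\ge1+\frac{nb}{1-b}$. For $b=1/(n+1)$, this means $\alpha\ge2$.*

### 6.2 Additive Fair Division

Proposition 13 does not use Pareto optimality. Instead it uses the fact that a type can have several notifications for one user. Call a market *simple* if all capacities are one and each type has exactly one notification per user. This is the division of divisible goods among additive agents, with an allocator who values each agent–good pair. Here almost the same trade-off appears, and Pareto optimality is responsible for the term $-1/\alpha$.

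**Theorem 15.** *Consider simple markets with $n\ge3$ types of equal priority. Under $\alpha$-envy-freeness alone, the largest share that can be guaranteed to the platform is $\frac{\alpha}{n-1+\alpha}$. If Pareto optimality is also required, it lies between*
$$\frac{\alpha-1/\alpha}{n-1+\alpha}\qquad\text{and}\qquad\frac{\alpha-1/\alpha}{n-2+\alpha}.$$
*In particular, it is zero for $\alpha=1$.*

**Corollary 16.** *Fix $n\ge3$ and $\ell\ge1$. There are instances with $m$ indivisible goods, for arbitrarily large $m$, in which every Pareto optimal allocation that is envy-free up to $\ell$ goods gives the allocator only an $O(\ell/m)$ share of its optimum.*

## 7 Conclusion and Future Work

We determined how much envy a subsidizing platform must cause, and gave auction rules that cause no more. The improvement over fixed budgets has a cost, which Theorem 1 also quantifies: a heavily subsidized type is guaranteed less than its full proportional share.

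Three questions remain open. First, for capacities above one, we reach the exact trade-off only through a fixed point. The polynomial-time algorithm loses an additive $1$ in envy and gives only the weak shares. Second, the two bounds for simple markets differ by $1$ in the denominator. Third, our results are offline, and we do not know whether a pacing system can learn the budget cut or the clawback equilibrium as notifications arrive.

## A Additional Proofs

### A.1 For Section 2

**Proof of Theorem 1.** Sufficiency is Theorem 11, and necessity is Proposition 13. ∎

**Proof of Corollary 2.** For part 1, the upper bound is (1c). The stated pair makes (1b) and (1c) tight, and it has $b+\eta=(f\alpha+(1-f)/\alpha)/D\le1$.

For part 2, subtract both sides of (1b) from $1$. This gives $(1-b)(1-f)\ge(1-f)/D$, which is the stated bound on $\alpha$. That bound gives $b\le f(\alpha-1)/D$, so (1c) also holds.

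For part 3, condition (1c) becomes $n\alpha^2-(n-1)\alpha-(n+1)\ge0$, whose positive root is $\alpha_n$. At the golden ratio $\varphi$, the left side equals $\varphi-1>0$, so $\alpha_n<\varphi$. The limit follows from the formula. ∎

**Proof of Lemma 3.** For every $y\in X$,
$$p\cdot s+\sum_t[a^t-p^t]^+-a\cdot y=\sum_t(1-y^t)[a^t-p^t]^++\sum_ty^t[p^t-a^t]^++\sum_jp_j\Big(s_j-\sum_{t\in\mathcal T^j}y^t\Big).$$
All terms on the right are nonnegative. Since $p$ is clearing, they vanish when $y$ sends the $s_j$ highest bids of each user. They therefore also vanish at $x$, and the left side equals $a\cdot x-a\cdot y$. This gives the first two claims and (3). It also shows that $x^t=1$ whenever $a^t>p^t$.

If $y$ attains $V_i(z)$, then
$$\beta_iV_i(z)=\sum_ta_i^ty^t\le p\cdot z+\sum_t[a_i^t-p^t]^+.$$
Every nonzero term of the last sum has $a^t\ge a_i^t>p^t$, and hence $x^t=1$. This proves (2). ∎

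### A.2 For Section 3

**Proof of Proposition 4.** Pareto optimality follows from $x\in X(\beta)$ with positive multipliers. For every buyer, $\beta_i\mathrm{OPT}_i\le\max_{y\in X}a\cdot y=1$. Hence every nFPPE satisfies
$$u_i(x)\ge\mu_i\mathrm{OPT}_i.\tag{6}$$
Together with (4), this gives the weak shares.

Let $p$ be clearing. By Lemma 3, $p\cdot z_k(x)\le\sum_{t\in\mathcal T_k}a^tx^t=\mu_k+\sigma_k$. So $z=\frac{B_i}{B_k}z_k(x)$ has $p\cdot z\le\alpha\mu_i$ by (4). The sum in (2) is at most $\beta_iu_i(x)=\mu_i$, and therefore $V_i(z)\le(\alpha+1)u_i(x)$.

If all capacities are one, take $p_j$ to be the highest combined bid for user $j$. The sum in (2) is then zero, and $V_i(z)\le\alpha u_i(x)$. ∎

**Proof of Lemma 5.** For the original budgets, the first inequality of (4) holds by (1a), and the second says $g_k(1-b,\sigma)\le0$. Since $\sigma_k\le b$, we always have $g_k(e,\sigma)\le1-eD_k$. Parts 1 and 2 follow.

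For part 3, let $e_k=\mu_k(e)/B_k$. This is a decreasing affine function of $e$ that equals $e$ at $e=1-b$. Hence $e_k\le e$, and $e_k$ is smallest at $e=1/D_k$, where $\mu_k=\alpha B_k/D_k-b$. We bound this value in two ways.

- The function $y\mapsto\frac{\alpha y}{1+(\alpha-1)y}-\eta y$ is concave. It is at least $b$ at $y=f$ by (1b), and at $y=1$ by (1a). So it is at least $b$ at $y=B_k$, which gives $e_k\ge\eta$.
- The function $y\mapsto\frac y{1+(\alpha-1)y}$ is increasing, so (1c) gives $b\le(\alpha-1/\alpha)B_k/D_k$. Thus $e_k\ge1/(\alpha D_k)\ge\alpha^{-2}$.

It remains to check the second inequality of (4). When the envied type is $k$, its violation is at most $|g_k|/B_k$. When the envied type is $l\ne k$, its left side is
$$e+\frac{\sigma_l}{B_l}\le e+\frac{b-\sigma_k}f=e+\frac{1-eD_k-g_k}{f},$$
and its right side is at least $\alpha e_k$. So it suffices to show
$$1-eD_k\le f(\alpha e_k-e).$$
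Both sides are affine in $e$, and we check the endpoints. At $e=1/D_k$, the inequality is $e_k\ge1/(\alpha D_k)$, which was shown above. At $e=1-b$, since $B_k\ge f$, it follows from $b\le2f(\alpha-1)(1-b)$. This last bound holds by (1c) and $f\le\frac12$:
$$\frac b{1-b}\le\frac{f(\alpha-1/\alpha)}{1-f+f/\alpha}\le\frac{f(\alpha-1/\alpha)}{(1+1/\alpha)/2}=2f(\alpha-1).\qquad∎$$

**Proof of Theorem 6.** Take an nFPPE for the original budgets. If its payments are not balanced, choose $k$ by Lemma 5(1). Let $\underline\mu=\min\{b,(1-b)f,f/\alpha^2\}$. By (6) and Lemma 5(3), all equilibria along the path lie in the polytope
$$X'=\{x\in X:\ u_i(x)\ge\underline\mu\,\mathrm{OPT}_i\ \text{ for all buyers } i\}.$$
For $x\in X'$, both $\Phi_{\mu(e)}(x)$ and $g_k(e,\sigma(x))$ are continuous in $(e,x)$. Hence the levels that have an equilibrium with $g_k\ge0$ form a closed set, and so do the levels that have one with $g_k\le0$.

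These two sets cover the interval, and both are nonempty by Lemma 5. So they share a level $e$. The equilibria at this level form a convex set, so one of them has $g_k=0$. Its payments are balanced by Lemma 5(3). ∎

### A.3 For Section 4

**Proof of Proposition 7.** The payments add up to $p\cdot s=1$, and $\beta_0u_0(x)=b$. By (2), $\beta_0\mathrm{OPT}_0\le1+b$, which gives the bound.

For tightness, take $\mathcal M_1$ and add a user of capacity one whose only notification has type $1$ and $(v,w)=(0,b)$. Set all multipliers to $1$. The new user has price $0$ and the old user has price $1$. Send the new notification, for which the platform pays $b$ and type $1$ pays $-b$. Give type $1$ regular notifications of mass $(1-b)B_1+b$, and give every other type the mass $(1-b)B_i$. This is an nSPPE with $u_0=b$ and $\mathrm{OPT}_0=1+b$. ∎

We will use the following identities, which follow from (5) and the definition of $\kappa$:
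$$\frac{\kappa b}f=\frac1D-\eta,\qquad\frac{(1-\kappa)b}f=\frac{\alpha-1}D,\qquad\frac1D+(1-\kappa)b=1.\tag{7}$$

**Proof of Lemma 8.** We have $\sum_i\sigma_i=\mu_0=b$ and $\sum_{i\ge1}\mu_i=1/D-\kappa b=1-b$. Let $r_i=\sigma_i/B_i$, so that $r_i+r_k\le b/f$ for $i\ne k$. By (7), $\mu_i/B_i=1/D-\kappa r_i\ge\eta$. Since $\alpha\kappa\le1-\kappa$,
$$\frac{\mu_k+\sigma_k}{B_k}-\alpha\frac{\mu_i}{B_i}=(1-\kappa)r_k+\alpha\kappa r_i-\frac{\alpha-1}D\le\frac{(1-\kappa)b}f-\frac{\alpha-1}D=0.\qquad∎$$

**Proof of Proposition 9.** Let $\Delta$ be the unit simplex in $\mathbb R^{n+1}$. Second prices are continuous in $\beta$. Each product $d^ta_i^t$ is continuous where $a^t>0$ and is bounded by $a^t$, so it is continuous everywhere. Hence the payments are continuous on $X\times\Delta$. Let $Z=\sum_{i=0}^n\mu_i$, and define
$$\zeta_0=(1-\kappa)(bZ-\mu_0),\qquad\zeta_i=B_iZ/D-\mu_i-\kappa\sigma_i\quad(i\ge1).$$
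By (7), $\sum_{i=0}^n\zeta_i=0$. Let $\Lambda=\sum_i[\zeta_i]^+$. The correspondence
$$(x,\beta)\mapsto X(\beta)\times\Big\{\frac{\beta+[\zeta]^+}{1+\Lambda}\Big\}$$
has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point. There, $x\in X(\beta)$ and $\Lambda\beta_i=[\zeta_i]^+$ for all $i$. Also $Z\ge\varepsilon\,a\cdot x>0$, because no utility is identically zero. We make two observations.

- If $\beta_0=0$, then $\mu_0=0$, so $\zeta_0>0$.
- If $\zeta_0\ge0$ and a type has $\beta_i=0$, then $\zeta_i>0$. Indeed, $\mu_i=0$ and $\kappa\sigma_i\le\kappa bZ\le(1/D-\eta)B_iZ$, so $\zeta_i\ge\eta B_iZ$.

Suppose $\Lambda>0$. Then $\zeta_i>0$ whenever $\beta_i>0$. The first observation gives $\zeta_0>0$ in either case, and the second then gives $\zeta_i>0$ for every type. This contradicts $\sum_i\zeta_i=0$.

Hence $\Lambda=0$ and $\zeta=0$. The observations now show that all multipliers are positive. Payments are homogeneous of degree one in $\beta$, so $(x,\beta/Z)$ is a clawback equilibrium. ∎

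**Proof of Proposition 10.** Suppose $x^t>0$ and $a^t>0$. Since $p^t\le a^t$ and $a_i^t\le a^t$,
$$[a_i^t-p^t]^+\le a_i^t\Big(1-\frac{p^t}{a^t}\Big)=\frac{(1-d^t)\,a_i^t}{1-\varepsilon}.$$
Notifications with $a^t=0$ contribute nothing to the sum in (2). Therefore
$$\beta_iV_i(z)\le\frac{p\cdot z}{\mu_i}\,\mu_i+\frac1{1-\varepsilon}\big(\beta_iu_i(x)-\mu_i\big).$$
The claim follows because $0<\mu_i\le\beta_iu_i(x)$. ∎

**Proof of Theorem 11.** A sent notification has $d^ta^t\ge p^t$. So $p\cdot z_k(x)\le\mu_k+\sigma_k$, and Lemma 3 gives $p\cdot s\le1$. By Lemma 8,
$$p\cdot\tfrac{B_i}{B_k}z_k(x)\le\alpha\mu_i,\qquad p\cdot(b\,s)\le\mu_0,\qquad p\cdot(\eta B_is)\le\mu_i.$$
By Proposition 10, the three fairness conditions hold up to the factor $1/(1-\varepsilon)$. They hold exactly in the limit, by continuity of the $V_i$. The union of the faces $X(\beta)$ over positive $\beta$ is closed, since $X$ has finitely many faces. The limit lies in this union, so it is Pareto optimal.

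Now let $(\alpha,b,\eta)$ satisfy (1). Lowering $\alpha$, or raising $b$ or $\eta$, only strengthens the requirements. There are three cases.

- If $\eta>1/D$, lower $\alpha$ until $D=1/\eta$. Then (1a) reads $b\le f(\alpha/D-\eta)$.
- If $\eta<1/(\alpha D)$, raise $\eta$ to this value. Then (1c) reads $b\le f(\alpha/D-\eta)$.
- Otherwise, (1b) is the same bound.

Raise $b$ to equality. If $\alpha>1$, the triple now satisfies (5), and Proposition 9 and compactness supply a limit point. If $\alpha=1$, the triple is $(1,0,1)$. This is the limit of the triples $(\alpha,1-1/D,1/D)$ as $\alpha\downarrow1$, and the same closedness argument applies. ∎

### A.4 For Section 5

**Proof of Theorem 12.** We use three standard facts (Grötschel et al., 1988).

- A concave function that is $2^{\mathrm{poly}(L)}$-Lipschitz, and whose values and gradients can be approximated efficiently, can be maximized over a rational polytope of size $\mathrm{poly}(L)$ to accuracy $\delta$ in time $\mathrm{poly}(L,\log\frac1\delta)$.
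- A rational point of a rational polytope can be decomposed into vertices, as in step 4, in polynomial time.
- The finite optimal value of a linear program of size $\mathrm{poly}(L)$ is zero or has absolute value at least $2^{-\mathrm{poly}(L)}$.

Call a quantity *small* if it is at most $2^{\mathrm{poly}(L)}\delta^c$, where the polynomial and the constant $c>0$ do not depend on $C$. For large $C$, a small nonnegative optimal value of such a linear program is zero. Let $\alpha'=\alpha$ for unit capacities and $\alpha'=\alpha+1$ otherwise.

*The search.* We optimize over the polytope $X'$ from the proof of Theorem 6. There, $\Phi_\mu(x)$ is $2^{\mathrm{poly}(L)}$-Lipschitz in both $\mu$ and $x$. The bisection is valid by Lemma 5(1,2). Both $x^-$ and $x^+$ have a small optimality gap for $\mu(e^-)$, and by concavity so does $x$. Step 3 solves a linear equation, because $\sigma_k$ is a ratio of linear functions, and it ensures $|g_k|\le D_k\delta$. By Lemma 5(3), $(\mu,\sigma(x))$ satisfies (4) up to small errors. The same conclusions hold if step 1 skips the search.

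*Approximate fairness.* Let $x^*$ be an exact nFPPE for $\mu$, with multipliers $\beta$, bids $a$, and prices $p$ chosen as in the proof of Proposition 4. Let $\rho_i=u_i(x)/u_i(x^*)$. Since $a\cdot x=\sum_i\mu_i\rho_i\le1$,
$$\Phi_\mu(x^*)-\Phi_\mu(x)=(1-a\cdot x)+\sum_{i=0}^n\mu_i(\rho_i-1-\log\rho_i)$$
is a sum of nonnegative terms. Hence $1-a\cdot x\le2^{\mathrm{poly}(L)}\delta$, and every $|\rho_i-1|$ is small. By (3), every type $l$ has
$$p\cdot z_l(x)\le\sum_{t\in\mathcal T_l}a^tx^t+(1-a\cdot x)=\mu_l\rho_l+\sigma_l(x)\rho_0+(1-a\cdot x).$$
Applying (2) at $x^*$ gives $\beta_iV_i(z)\le p\cdot z+(\alpha'-\alpha)\mu_i$ for all $z$. Together with (4) and (6), this shows that $x$ is $\alpha'$-envy-free and gives the weak shares, up to small additive errors.

*Linearization.* By linear programming duality, every type $i$ has
$$V_i(z)=\min_{\pi\ge0}\Big(\pi\cdot z+\sum_{t\in\mathcal T_i}[v^t-\pi_{j(t)}]^+\Big).$$
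The minimum is attained with each $\pi_j$ equal to zero or to some $v^t$. For each pair $i\ne l$, fix such a minimizer at $z=\frac{B_i}{B_l}z_l(x)$, and replace $V_i$ by the resulting affine upper bound in the $\alpha'$-envy constraint. With the weak shares, this gives a linear system $S$ whose size is $\mathrm{poly}(L)$, independently of $\delta$. The system implies the required guarantees, and $x$ violates it by a small amount.

*Exact Pareto optimality.* The vertices of $X$ are $0/1$ vectors. Each vertex $y$ kept in step 4 has $1-a\cdot y\le(1-a\cdot x)/\sqrt\delta$, which is small. Let $\bar y$ be the uniform average of these vertices. Consider maximizing $\sum_i(u_i(y)-u_i(\bar y))$ over all $y\in X$ with $u(y)\ge u(\bar y)$. This linear program has size $\mathrm{poly}(L)$. Its value is at most $(1-a\cdot\bar y)/\min_i\beta_i$, which is small because $\beta_i\ge\underline\mu/\mathrm{OPT}_i$. So the value is zero, and $\bar y$ is Pareto optimal.

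For any $y\in Q$, we can write $\bar y=\lambda y+(1-\lambda)y'$ with $\lambda>0$ and $y'\in Q$. A Pareto improvement of $y$ would thus give one of $\bar y$. Hence every point of $Q$ is Pareto optimal.

*Exact fairness.* The discarded vertices have small total weight, so $Q$ contains a point at small distance from $x$. Minimizing the largest violation of $S$ over $Q$ is therefore a linear program of size $\mathrm{poly}(L)$ with a small nonnegative value. That value is zero, so step 5 succeeds. ∎

### A.5 For Section 6

**Proof of Proposition 13.** Let $q_i$ be the mass of regular notifications sent for type $i$, and let $c$ be the sponsored mass. Then $u_i=q_i$ and $u_0=c$, and every type has $V_i(z)=z$ for $z\le1/f$. The shares give $c\ge b$ and $q_i\ge\eta B_i$, which proves (1a).

Let $h=q_k+c$. For $i\ne k$, the envy constraints give $\alpha q_i\ge B_ih/f$ and $\alpha q_k\ge fq_i/B_i$. The first implies
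$$1\ge h+\sum_{i\ne k}q_i\ge h\Big(1+\frac{1-f}{\alpha f}\Big)=\frac{hD}{\alpha f}.$$
Since $h\ge b+f\eta$, this proves (1b). The two constraints together give $q_k\ge h/\alpha^2$. So $b\le c\le(1-\alpha^{-2})h$, which proves (1c). ∎

**Proof of Proposition 14.** The markets $\mathcal M_1,\dots,\mathcal M_n$ have the same achievable utility vectors. So the rule selects the same $q$ and the same $c\ge b$ in all of them. Let $i$ minimize $q_i$, so that $q_i\le(1-b)/n$. In $\mathcal M_k$ with $k\ne i$, we need $\alpha q_i\ge q_k+c\ge q_i+b$. Hence $(\alpha-1)(1-b)/n\ge b$. ∎

**Proof of Theorem 15.** First drop Pareto optimality. For each user, send the platform's favorite notification with probability $\frac\alpha{n-1+\alpha}$, and every other notification with probability $\frac1{n-1+\alpha}$. This is $\alpha$-envy-free and gives the stated share. No larger share is possible when there is one user, all $v^t=1$, and the platform values only type $1$.

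With Pareto optimality, the lower bound is Corollary 2(1). For the upper bound, let $\gamma\in(0,1)$ and use the following pairs $(v,w)$.

| Users | Type $1$ | Types $2,\dots,n-1$ | Type $n$ |
|---|---|---|---|
| $K$ users of kind A | $(0,1)$ | $(1,0)$ | $(0,0)$ |
| $K'$ users of kind B | $(1,0)$ | $(1,0)$ | $(0,1-\gamma)$ |
| One further user | $(0,0)$ | $(0,0)$ | $(1,0)$ |

Here $\mathrm{OPT}_0=K+(1-\gamma)K'$. Suppose that $x$ is Pareto optimal and $u_0(x)>K$. Then type $n$ holds part of a B-user.

We claim that type $1$ holds all A-users entirely. If part of an A-user is unused or held by type $n$, giving it to type $1$ is a Pareto improvement. If it is held by a type $k\in\{2,\dots,n-1\}$, move some of it to type $1$, and move the same amount of the B-user from type $n$ to type $k$. No type's utility changes, and the platform gains. This proves the claim.

Let $q_i$ be the mass of B-users held by type $i$, and let $h=K+q_1$. If $x$ is $\alpha$-envy-free, then
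$$\alpha q_k\ge h\quad\text{and}\quad\alpha q_1\ge q_k\qquad(2\le k\le n-1).\tag{8}$$
Hence $h+(n-2)h/\alpha\le K+K'$ and $q_1\ge h/\alpha^2$. It follows that
$$K\le(1-\alpha^{-2})h\le\frac{\alpha-1/\alpha}{n-2+\alpha}\,(K+K').$$
So if $K/(K+K')$ exceeds $\frac{\alpha-1/\alpha}{n-2+\alpha}$, every Pareto optimal $\alpha$-envy-free allocation has $u_0\le K$. Letting $K/(K+K')$ decrease to this value and $\gamma\to0$ gives the upper bound. ∎

**Proof of Corollary 16.** Use the same instance with indivisible users, $K=2\ell+1$ and $\gamma=\frac12$. The exchanges above can be made with whole users. So a Pareto optimal integral allocation with $u_0>K$ gives all A-users to type $1$.

In place of (8), envy-freeness up to $\ell$ goods gives $q_2\ge K+q_1-\ell$ and $q_1\ge q_2-\ell$. These imply $K\le2\ell$, a contradiction. Hence $u_0\le2\ell+1$, while $\mathrm{OPT}_0\ge(m-1)/2$. ∎
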